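\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Averaged Temporal Difference Learning in Continuous Time:\\
a Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Kobeissi and Bach on policy evaluation for a
diffusion. It states that averaged stochastic TD(0), with a constant learning
rate and vanishing time steps, converges at rate $1/k$ without strong convexity.
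The original proof expands the error into a hierarchy of auxiliary processes
and estimates powers of a non-symmetric matrix. We replace this with one
summation by parts and one energy inequality for the transposed recursion, run
backwards in time. The multiplicative noise, the lack of symmetry and the
discretisation bias are treated together. The result is an explicit bound that
contains both cases of the theorem.
\end{abstract}

\section{Introduction}
Let $(X_t)_{t\ge0}$ be a diffusion on the torus $\Omega=\RR^d/\mathbb Z^d$ with
stationary law $m$. A reward $r$ and a discount rate $\rho>0$ define the value
function
\[
V(x)=\EE\Big[\int_0^\infty e^{-\rho t}r(X_t)\,dt\,\Big|\,X_0=x\Big],
\qquad dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\]
Kobeissi and Bach \cite{KB} learn $V$ from observations over shorter and
shorter time intervals. The purpose of this note is to give a simpler proof of
their main result, \cite[Theorem 4.6]{KB}, restated below as
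Corollary~\ref{cor:KB}.

\subsection{Definitions of the main objects}
We approximate $V$ by $v(x,\theta)=\theta\cdot\vp(x)$, where $\theta\in\RR^n$.
We write $\EE_m$ for integration against $m$, and
\[
\cA f=b\cdot\nabla f+\tfrac12\tr(\sigma\sigma^\top D^2f),
\qquad \cL f=\rho f-\cA f .
\]
Errors are measured with the loss
$\ell(v,w)=\rho(v-w)^2+\frac12|\sigma^\top\nabla(v-w)|^2$.

\paragraph{Definition of the temporal difference.}
The $k$-th observation consists of a deterministic time step $h_k=\Delta t_k$,
two states $X_k,X_k'$ and a reward $R_k$. Functions on $\Omega$ are viewed as
periodic functions, and the increment $X_k'-X_k$ is taken in $\RR^d$. The
\emph{stochastic temporal difference} of \cite{KB} is $\psi_k\cdot\theta-R_k$,
where
\begin{equation}\label{eq:psi}
\psi_k=\frac1{h_k}\Big(\vp(X_k)-e^{-\rho h_k}\vp(X_k')
+D\vp(X_k)\big(X_k'-X_k-h_kb(X_k)\big)\Big).
\end{equation}
The \emph{standard} temporal difference omits the term containing $D\vp$.

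\paragraph{Definition of the algorithm.}
Set $H_k=\vp(X_k)\psi_k^\top$ and $c_k=R_k\vp(X_k)$. Given $\theta_0\in\RR^n$
and a learning rate $\alpha>0$, stochastic TD(0) and its average are
\begin{equation}\label{eq:TD}\tag{TD0}
\theta_{k+1}=\theta_k-\alpha(H_k\theta_k-c_k),
\qquad \bar\theta_k=\frac1k\sum_{i=0}^{k-1}\theta_i .
\end{equation}
A bar denotes the same average for any other sequence.

\subsection{Motivations}
Classical arguments give a $1/k$ rate by dividing by the smallest eigenvalue of
the symmetric part of the mean update matrix. The proof in \cite{KB} is designed
to avoid this division, as Bach and Moulines \cite{BM} did for least squares,
and this is where its difficulty lies. It writes the error at step $k$ as a sum
of $k$ auxiliary processes. It then proves three families of covariance bounds
by a double induction, estimates powers of a non-symmetric matrix through its
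complex spectrum, and sums the resulting series. We want the same conclusion
without these steps.

\subsection{Main contributions}
\begin{itemize}
\item We write each coordinate of the averaged fluctuation as a weighted sum of
the noises. The weights solve the transposed recursion backwards in time, so
each weight is independent of the noise that it multiplies. Expanding one square
bounds them. This gives the four-step proof of Appendix~\ref{app:main}.
\item We obtain one explicit inequality for all vanishing sequences of time
steps, Theorem~\ref{thm:main}. Both cases of \cite[Theorem 4.6]{KB} follow by
substitution.
\item The proof is written for both kinds of observations and for a variable,
possibly degenerate, $\sigma$. It uses no result from \cite{KB} or from the
theory of stochastic approximation.
\end{itemize}

\section{Assumptions}\label{sec:assumptions}
\paragraph{Assumption on the observations.}
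As in \cite{KB}, the steps $h_k>0$ tend to zero and the triples
$(X_k,X_k',R_k)_{k\ge0}$ are independent. They are of one of two kinds.
\begin{itemize}
\item \textbf{Real world:} $X_k'=\widetilde X_{h_k}$ and
$R_k=h_k^{-1}\int_0^{h_k}r(\widetilde X_t)\,dt$, where $\widetilde X$ is the
diffusion started from $X_k$.
\item \textbf{Simulator:} $X_k'=X_k+h_kb(X_k)+\sqrt{h_k}\,\sigma(X_k)\xi_k$ and
$R_k=r(X_k)$, where $\xi_k$ is a standard Gaussian vector independent of $X_k$.
\end{itemize}

\paragraph{Assumptions on the sampling law and the model.}
For some integer $p\ge2$:
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} Each $f\in C^p(\Omega)$ satisfies
$|\EE f(X_k)-\EE_mf|\le C_fh_k$ for some $C_f$ and all $k$.
\item The parametrisation is linear, $v(x,\theta)=\theta\cdot\vp(x)$.
\item The coefficients $r,b,\sigma$ are of class $C^p$.
\item\label{A4} The map $\vp$ is of class $C^{p+2}$, and its coordinates are
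linearly independent in $L^2(m)$.
\end{enumerate}

\paragraph{Choice of the regularity.}
These are the assumptions of \cite{KB}, with the condition $p\ge2$ made
explicit. That paper introduces $p$ as a nonnegative integer. However, its proof
uses four derivatives of $\vp$ in Lemma G.1 and six in Lemma G.4, and it checks
\ref{A1} for $p=4$. Some lower bound on $p$ is necessary:
Appendix~\ref{app:p0} shows that the statement is false for $p=0$.

\section{Preliminary results}
We need only two moments of the temporal difference. Define the
$\RR^{n+1}$-valued quantities $\Psi_k=(\psi_k,-R_k)$ and $\Psi=(\cL\vp,-r)$.

\begin{lemma}\label{lem:moments}
There is $L>0$ such that, for all $k$,
\[
\EE\big[|\Psi_k|^2\,\big|\,X_k\big]\le L^2,
\qquad
\big|\EE[\Psi_k\,|\,X_k]-\Psi(X_k)\big|\le Lh_k .
\]
It depends only on $\rho$, $d$, $\sup_kh_k$, the $C^4$ norm of $\vp$ and the
$C^2$ norms of $r,b,\sigma$.
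\end{lemma}

This lemma and the next two are routine. They are proved in
Appendix~\ref{app:tech}.

\section{Convergence results in the linear setting}
\subsection{Identification of the limit}
Define
\[
H=\EE_m[\vp\,\cL\vp^\top],\qquad c=\EE_m[r\vp],\qquad
S=\tfrac12(H+H^\top),\qquad |u|_S^2=u\cdot Su .
\]

\begin{lemma}\label{lem:S}
We have $\EE_m\,\ell(v(\cdot,\theta),v(\cdot,\theta'))=|\theta-\theta'|_S^2$.
In particular, $S$ is positive definite and $H$ is invertible. If $\kappa$ is
the operator norm of $J=S^{-1/2}(H-S)S^{-1/2}$, then
\begin{equation}\label{eq:trace}
\frac{2n}{1+\kappa^2}\le n+\tr(HH^{-\top})\le 2n .
\end{equation}
If $\sigma$ is a positive scalar constant and $m$ has a positive $C^1$ density,
then $\kappa^2\le\frac{2}{\rho\sigma^2}\|b-\frac{\sigma^2}2\nabla\ln m\|_\infty^2$,
whatever the features.
\end{lemma}

The limit of the algorithm is $\theta^*=H^{-1}c$. The next lemma compares the
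$n\times(n+1)$ matrices
\[
G_k=(H_k,-c_k)=\vp(X_k)\Psi_k^\top
\quad\text{and}\quad
G=(H,-c)=\EE_m[\vp\Psi^\top].
\]

\begin{lemma}\label{lem:step}
There is $K>0$ such that, for all $u\in\RR^n$ and all $k$,
\begin{equation}\label{eq:step}
\EE|G_k^\top u|^2\le K^2|u|_S^2,
\qquad
|(\EE G_k-G)^\top u|\le Kh_k|u|_S .
\end{equation}
One may take $K=L\sqrt{\rho^{-1}+\Gamma}+\Gamma$. Here $\Gamma$ is the sampling
constant supplied by \ref{A1} in \eqref{eq:Gamma}, and $\Gamma=0$ when every
$X_k$ has law $m$.
\end{lemma}

\subsection{Averaging stochastic TD(0)}
The error is averaged over the state and over the observations:
\[
\mathcal E_k=\EE\,\EE_m\,\ell\big(v(\cdot,\bar\theta_k),v(\cdot,\theta^*)\big)
=\EE|\bar\theta_k-\theta^*|_S^2 .
\]
Set $D_k=\sum_{i<k}h_i^2$ and $B=1+|\theta^*|+|\theta_0-\theta^*|$.

\begin{theorem}\label{thm:main}
For $0<\alpha\le1/(4K^2)$ and $k\ge1$,
\[
\mathcal E_k\le\frac{2|\theta_0-\theta^*|^2}{\alpha k}
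+\frac{16K^2B^2\,n}{k}\,(1+D_k)\,e^{4\alpha K^2D_k}.
\]
\end{theorem}

\begin{corollary}[Theorem 4.6 of \cite{KB}]\label{cor:KB}
\leavevmode
\begin{enumerate}[(i)]
\item If $D_\infty<\infty$, there are $C,R>0$ such that, for $0<\alpha<R^{-2}$
and $k\ge1$,
\[
\mathcal E_k\le\frac C{\alpha k}+\frac{C\,(n+\tr(HH^{-\top}))}{k}.
\]
\item If $D_k\le a\ln(1+k)$ for all $k$, then for each $\varepsilon>0$ there are
$C,R>0$ such that, for $0<\alpha<R^{-2}$ and $k\ge1$,
\[
\mathcal E_k\le\frac C{\alpha k}
+\frac{C\,(n+\tr(HH^{-\top}))}{k^{1-\varepsilon}}.
\]
\end{enumerate}
The constants depend only on $K,B,\kappa$, and on $D_\infty$ in (i) or
$a,\varepsilon$ in (ii).
\end{corollary}

In \cite{KB} our $n$ is written $d$; it arises there as the trace of the
identity on the parameter space. The constants of the original proof depend on
the same kinds of quantities as ours. Its Lemma G.4 provides the counterpart of
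$\Gamma$, and its Lemmas G.2 and G.3 contain the counterpart of our bound on
$\kappa$. There is no further dependence on $n$ or on the smallest eigenvalue of
$S$. Theorem~\ref{thm:main} does not involve $\kappa$, which serves only to
convert $n$ into the trace.

\section{Extensions and limitations}
\subsection{Extensions}
\paragraph{Other linear recursions.}
The proof of Theorem~\ref{thm:main} applies to any independent matrices $G_k$
satisfying \eqref{eq:step}, with $S$ positive definite and $0\le h_k\to0$. An
example is discrete-time TD(0) with discount $\gamma<1$, stationary i.i.d.\
samples, $|\vp|\le1$ and $\EE[R_k^2|X_k]\le C_R$. There
$|u|_S^2\ge(1-\gamma)\EE_m(u\cdot\vp)^2$, so \eqref{eq:step} holds with $h_k=0$
and $K^2=(4+C_R)/(1-\gamma)$.

\paragraph{The regularised TD(0).}
For completeness, we also derive the other convergence theorem for TD(0) in
\cite{KB}, Theorem 4.3, from the same lemmas. Here the argument is the classical
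one \cite{LSB}.

\begin{proposition}\label{prop:reg}
Let $\mu>0$ and $\theta_\mu^*=(H+\mu I)^{-1}c$. Let $\Pi$ be the projection onto
the centred ball of radius $M\ge|\theta_\mu^*|$, and consider
\[
\theta_{k+1}=\Pi\big(\theta_k-\alpha_k(H_k\theta_k-c_k+\mu\theta_k)\big),
\qquad \alpha_k=\frac2{\mu(k+1)} .
\]
If $h_k\le(k+1)^{-1/2}$, then $\EE|\theta_k-\theta^*_\mu|^2\le C\mu^{-2}k^{-1}$
for $k\ge2$. With the standard temporal difference and $h_k=(k+1)^{-1/3}$, the
bound is $C\mu^{-2}k^{-2/3}$. The constant $C$ depends on $M$ but not on $\mu$.
For $k=1$ the error is at most $4M^2$.
\end{proposition}

\subsection{Limitations}
\paragraph{About the sampling.}
We rely on the independence of the observations. When their law differs from
$m$, the constant $\Gamma$ compares two norms on the span of the features, and
it may be large. Both limitations are shared with \cite{KB}.

\paragraph{About the regularity.}
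The condition $p\ge2$ is used only in Lemma~\ref{lem:moments}. For a simulator,
that lemma needs only $\vp\in C^4$ and bounded coefficients, so our results hold
for every $p\ge0$ once $\vp\in C^4$. We make no claim about the remaining cases
with $p=1$, which the proof in \cite{KB} does not reach either.

\section{Related works}
\paragraph{Averaged SGD.}
Averaging was analysed by Polyak and Juditsky \cite{PJ}. The expansion used in
\cite{KB} comes from \cite{BM}, and goes back to \cite{AMP}. Jain et al.\
\cite{Jain} gave a short analysis of least squares through the stationary
covariance of the iterates. It uses identically distributed samples, and the
fact that the matrix of the loss commutes with the mean update. Both properties
fail here.

\paragraph{TD learning.}
The $1/k$ bounds of \cite{LS,STNM} in discrete time depend on the smallest
eigenvalue of the feature covariance. The closest later work is that of Kobeissi
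and Berthier \cite{KBe}, who remove this dependence for discrete-time TD(0).
Their constants are sharper than ours in that setting. They assume i.i.d.\
samples, which excludes the biased and time-dependent updates considered here.

\paragraph{Origin of the tools.}
Summation by parts against an adjoint state is a standard device in optimal
control. With $H$ in place of $H_i$, our weights are the deterministic weights
of \cite{PJ}. Representations of the error by products of the random matrices
appear in \cite{Jain,STNM}; see also \cite{ABG} for linear functionals of
least-squares SGD. Our energy inequality is the usual one-step computation for
SGD \cite{NJLS}, and the noiseless sequence is the mean path of \cite{BRS}.
Lemma~\ref{lem:moments} is a standard weak error estimate \cite{KP}, and our
three lemmas have close counterparts in \cite{KB}. The step that we have not
found in earlier work is to apply the SGD computation to the \emph{random}
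weights of the average, in place of the iterates.

\section{Conclusion}
A TD(0) update is a multiple of the feature vector. Consequently, $H_k^\top u$
is controlled by the loss of $u$, even when $H_ku$ is not. This makes the
transposed recursion the convenient one to estimate, and one energy inequality
for it yields the theorem of Kobeissi and Bach.

\appendix
\section{Proof of the main results}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The bounds \eqref{eq:step} also hold with $H_k,H$ in place of $G_k,G$, since
this only drops a coordinate.

\medskip\noindent
\emph{First step: removing the initial condition.}
By \eqref{eq:step}, $|H^\top u|\le K(1+h_k)|u|_S$ for all $k$, so
$|H^\top u|\le K|u|_S$. Expanding the square shows that this property is
equivalent to $\|I-2K^{-2}H^\top\|_{\rm op}\le1$. Transposition preserves the
operator norm, so we also have $|Hu|\le K|u|_S$. Moreover,
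$|u|_S^2=u\cdot Hu\le K|u||u|_S$, that is, $|u|_S\le K|u|$.

Let $x_i=(I-\alpha H)^i(\theta_0-\theta^*)$ be the noiseless error. Then
\[
|x_{i+1}|^2=|x_i|^2-2\alpha|x_i|_S^2+\alpha^2|Hx_i|^2
\le|x_i|^2-\alpha|x_i|_S^2 .
\]
Hence $|x_i|\le|x_0|$ and, by convexity and summation,
\begin{equation}\label{eq:x}
|\bar x_k|_S^2\le\frac1k\sum_{i<k}|x_i|_S^2
\le\frac{|\theta_0-\theta^*|^2}{\alpha k}.
\end{equation}
By \eqref{eq:TD} and $H\theta^*=c$, the fluctuation $w_i=\theta_i-\theta^*-x_i$
satisfies
\[
w_0=0,\qquad w_{i+1}=(I-\alpha H_i)w_i-\alpha\zeta_i,
\qquad\text{where }\ \zeta_i=(G_i-G)\binom{\theta^*+x_i}{1}.
\]
The last vector is deterministic and has norm at most $B$. Thus $\zeta_i$
depends only on the $i$-th observation, and \eqref{eq:step} gives, for
$u\in\RR^n$,
\begin{equation}\label{eq:zeta}
\Var(u\cdot\zeta_i)\le K^2B^2|u|_S^2,
\qquad |u\cdot\EE\zeta_i|\le KBh_i|u|_S .
\end{equation}

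\medskip\noindent
\emph{Second step: summing by parts.}
Fix $k$ and a unit vector $e$, and set $f=S^{1/2}e$. Define weights backwards in
time by
\[
q_k=0,\qquad q_i=(I-\alpha H_i^\top)q_{i+1}+\alpha f\quad(0\le i<k).
\]
The weight $q_{i+1}$ depends only on the observations with index larger than
$i$, so it is independent of $(H_i,\zeta_i)$. The two recursions give
\[
q_i\cdot w_i-q_{i+1}\cdot w_{i+1}=\alpha f\cdot w_i+\alpha q_{i+1}\cdot\zeta_i .
\]
Since $w_0=q_k=0$, the left-hand sides sum to zero. Therefore
\begin{equation}\label{eq:dual}
k\,f\cdot\bar w_k=-\sum_{i<k}q_{i+1}\cdot\zeta_i .
\end{equation}

\medskip\noindent
\emph{Third step: bounding the weights.}
Take a deterministic $q\in\RR^n$ and set $s=|q|_S$. We have $q\cdot f\le s$ and
$|f|=|e|_S\le K$. By \eqref{eq:step},
\[
q\cdot\EE H_i^\top q\ge s^2-Kh_is|q|,
\qquad \EE|f-H_i^\top q|^2\le K^2(1+s)^2 .
\]
Expanding the square and using $\alpha K^2\le\frac14$, we get
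\begin{align*}
\EE|q+\alpha(f-H_i^\top q)|^2
&\le|q|^2+\alpha\big(2s-2s^2+2Kh_is|q|+\tfrac14(1+s)^2\big)\\
&\le(1+4\alpha K^2h_i^2)|q|^2+\alpha\big(2-\tfrac12s^2\big).
\end{align*}
The second line uses $2Kh_is|q|\le\frac14s^2+4K^2h_i^2|q|^2$ and
$\frac52s\le s^2+\frac74$. By independence, we may apply this conditionally with
$q=q_{i+1}$:
\[
\EE|q_i|^2+\tfrac\alpha2\,\EE|q_{i+1}|_S^2
\le(1+4\alpha K^2h_i^2)\,\EE|q_{i+1}|^2+2\alpha .
\]
Multiply by $P_i=\prod_{j<i}(1+4\alpha K^2h_j^2)$ and sum over $i<k$. The terms
$P_i\EE|q_i|^2$ telescope. As $q_k=0$ and $1\le P_i\le e^{4\alpha K^2D_k}$, we
obtain
\begin{equation}\label{eq:Q}
Q:=\sum_{i<k}\EE|q_{i+1}|_S^2\le4k\,e^{4\alpha K^2D_k}.
\end{equation}

\medskip\noindent
\emph{Fourth step: concluding.}
The variables $q_{i+1}\cdot(\zeta_i-\EE\zeta_i)$ are orthogonal in $L^2$.
Indeed, the $i$-th one has mean zero given the observations with index larger
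than $i$, and these observations determine all the later ones. Hence
\eqref{eq:zeta} gives
\[
\EE\Big(\sum_{i<k}q_{i+1}\cdot(\zeta_i-\EE\zeta_i)\Big)^2\le K^2B^2Q,
\qquad
\EE\Big(\sum_{i<k}q_{i+1}\cdot\EE\zeta_i\Big)^2\le K^2B^2D_kQ,
\]
where the second bound uses the Cauchy--Schwarz inequality. With \eqref{eq:dual}
and \eqref{eq:Q}, this yields
\[
\EE(e\cdot S^{1/2}\bar w_k)^2\le\frac{2K^2B^2(1+D_k)Q}{k^2}
\le\frac{8K^2B^2}{k}(1+D_k)e^{4\alpha K^2D_k}.
\]
Summing over the $n$ vectors $e$ of an orthonormal basis bounds
$\EE|\bar w_k|_S^2$. The theorem follows from \eqref{eq:x} and
$\mathcal E_k\le2|\bar x_k|_S^2+2\EE|\bar w_k|_S^2$. \qed

\subsection{Proof of Corollary \ref{cor:KB}}
By \eqref{eq:trace}, $n\le\frac12(1+\kappa^2)(n+\tr(HH^{-\top}))$. It remains to
bound the factor $(1+D_k)e^{4\alpha K^2D_k}$ in Theorem~\ref{thm:main}. In case
(i), take $R=2K$; the factor is at most $(1+D_\infty)e^{D_\infty}$. In case
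(ii), take $R^2=4K^2\max(1,2a/\varepsilon)$; the factor is at most
\[
\big(1+a\ln(1+k)\big)(1+k)^{\varepsilon/2}
\le(1+2a/\varepsilon)(2k)^\varepsilon .
\]
This proves both cases. \qed

\subsection{Proof of Proposition \ref{prop:reg}}
Write $g_k(\theta)=H_k\theta-c_k$ and $g(\theta)=H\theta-c$. For $|\theta|\le M$,
Lemma~\ref{lem:step} gives
\[
|\EE g_k(\theta)-g(\theta)|\le Ch_k,
\qquad \EE|g_k(\theta)-g(\theta^*_\mu)|^2\le C\nu_k,
\]
with $\nu_k=1$. By \eqref{eq:weak} below, the term omitted by the standard
temporal difference has conditional mean $O(h_k)$ and second moment $O(1/h_k)$.
The same bounds therefore hold for the standard method, with $\nu_k=1/h_k$.

Let $k\ge1$, $\eta_k=\theta_k-\theta^*_\mu$ and $y_k=\EE|\eta_k|^2$. Since
$g(\theta^*_\mu)=-\mu\theta^*_\mu$ and $\Pi$ is nonexpansive,
\[
(k+1)|\eta_{k+1}|
\le\big|(k-1)\eta_k-2\mu^{-1}\big(g_k(\theta_k)-g(\theta^*_\mu)\big)\big| .
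\]
Square, take expectations, and use $\eta_k\cdot H\eta_k\ge0$ and Young's
inequality:
\[
(k+1)k\,y_{k+1}
\le(k-1)^2y_k+\frac C\mu(k-1)h_k\sqrt{y_k}+\frac{C\nu_k}{\mu^2}
\le k(k-1)y_k+\frac{C'}{\mu^2}(kh_k^2+\nu_k).
\]
Summing gives $y_k\le C'\mu^{-2}k^{-1}\max_{1\le i<k}(ih_i^2+\nu_i)$ for $k\ge2$.
The maximum is at most $2$ in the first case and $2k^{1/3}$ in the second. \qed

\section{Technical results}\label{app:tech}
Besides Taylor's formula and the Burkholder--Davis--Gundy inequality, we use
Dynkin's formula: for $f\in C^2(\Omega)$ and the diffusion started from $x$,
\begin{equation}\label{eq:dynkin}
\EE f(\widetilde X_t)=f(x)+\int_0^t\EE\,\cA f(\widetilde X_s)\,ds .
\end{equation}

\subsection{Proof of Lemma \ref{lem:moments}}
Condition on $X_k=x$, and write $h=h_k$ and $Y=X_k'-x$. We claim that, uniformly
in $x$,
\begin{equation}\label{eq:weak}
\begin{aligned}
\EE|Y|^4&=O(h^2), & \EE Y&=hb(x)+O(h^2),\\
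\EE R_k&=r(x)+O(h),\qquad & \EE\vp(x+Y)&=\vp(x)+h\cA\vp(x)+O(h^2).
\end{aligned}
\end{equation}
For a simulator, the first three estimates are immediate. The last one is
Taylor's formula with a fourth-order remainder, because
$\EE YY^\top=h\sigma\sigma^\top(x)+O(h^2)$ and $\EE Y^{\otimes3}=O(h^2)$.

For real-world observations, the first estimate follows from the
Burkholder--Davis--Gundy inequality. By \eqref{eq:dynkin}, each $f\in C^2$
satisfies $\int_0^h\EE f(\widetilde X_t)\,dt=hf(x)+O(h^2)$. The choices $f=b$,
$f=r$ and $f=\cA\vp$ give the other three.

Substituting \eqref{eq:weak} into \eqref{eq:psi} gives
$\EE\psi_k=\cL\vp(x)+O(h)$, which proves the bound on the mean. Next,
$\vp(x+Y)-\vp(x)-D\vp(x)Y=O(|Y|^2)$, so $|\psi_k|=O(1+|Y|^2/h)$. As
$|R_k|\le\|r\|_\infty$, the bound on the second moment follows. \qed

\subsection{Proof of Lemma \ref{lem:S}}
Let $v=u\cdot\vp$. Integrating \eqref{eq:dynkin} against $m$ gives
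$\EE_m\cA(v^2)=0$. Since $\cA(v^2)=2v\cA v+|\sigma^\top\nabla v|^2$, we obtain
\begin{equation}\label{eq:energy}
|u|_S^2=\EE_m[v\cL v]
=\EE_m\big[\rho v^2+\tfrac12|\sigma^\top\nabla v|^2\big].
\end{equation}
This is the first claim, and it is positive for $u\ne0$ by \ref{A4}.

The matrix $J$ is skew-symmetric, so its eigenvalues are $\mathrm i\omega_j$ with
$\omega_j\in[-\kappa,\kappa]$. Then \eqref{eq:trace} follows from
\[
n+\tr(HH^{-\top})=2\tr(SH^{-\top})=2\tr\big((I-J)^{-1}\big)
=\sum_{j=1}^n\frac2{1+\omega_j^2}.
\]
For the last claim, let $v'=u'\cdot\vp$. One integration by parts gives
\[
u\cdot(H-S)u'=-\EE_m\big[v\,(b-\tfrac{\sigma^2}2\nabla\ln m)\cdot\nabla v'\big],
\]
and we conclude by the Cauchy--Schwarz inequality and \eqref{eq:energy}. \qed

\subsection{Proof of Lemma \ref{lem:step}}
Let $v=u\cdot\vp$, so that $G_k^\top u=v(X_k)\Psi_k$ and $G^\top u=\EE_m[v\Psi]$.
By \eqref{eq:energy}, $\EE_mv^2\le\rho^{-1}|u|_S^2$. Apply \ref{A1} to the
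finitely many entries of $\vp\vp^\top$ and $\vp\Psi^\top$, which are $C^p$. Since
$|\cdot|_S$ is a norm and $(h_k)$ is bounded, there is $\Gamma\ge0$ such that,
for all $u$ and $k$,
\begin{equation}\label{eq:Gamma}
\EE v(X_k)^2\le(\rho^{-1}+\Gamma)|u|_S^2,
\qquad
\big|\EE[(v\Psi)(X_k)]-\EE_m[v\Psi]\big|\le\Gamma h_k|u|_S .
\end{equation}
Conditioning on $X_k$ and using Lemma~\ref{lem:moments}, we get
\[
\EE|G_k^\top u|^2\le L^2\,\EE v(X_k)^2,
\qquad
|(\EE G_k-G)^\top u|\le Lh_k\,\EE|v(X_k)|+\Gamma h_k|u|_S .
\]
This gives \eqref{eq:step} with $K=L\sqrt{\rho^{-1}+\Gamma}+\Gamma$. \qed

\section{Failure of the statement for \texorpdfstring{$p=0$}{p=0}}\label{app:p0}
This example supports the discussion in Section~\ref{sec:assumptions}. It is not
used in the proofs above.

Take $d=n=1$, $b=0$ and $\sigma^2(x)=1+|x|^{1/4}$ on $[-\frac12,\frac12]$. The
diffusion is a time-changed Brownian motion, and $m=Z^{-1}\sigma^{-2}dx$ for a
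normalising constant $Z$. Let $\vp$ be periodic, smooth away from the integers,
and equal to $1+\frac{16}{45}|x|^{9/4}$ near $0$. Then $f=\vp''$ equals
$|x|^{1/4}$ near $0$. Take $r=\vp$, so that $\theta^*>0$. Use a simulator with
$X_k\sim m$ and $h_k=(k+1)^{-3/5}$. All the assumptions hold with $p=0$, and
$D_\infty<\infty$.

Let $T_tf(x)=\EE f(x+\sqrt t\,\xi)$ be the heat semigroup. From
$\partial_tT_t\vp=\frac12T_tf$, we get
\[
\beta_k:=\EE H_k-H=-\frac1{2Z}\int_0^1I(uh_k)\,du+O(h_k),
\qquad
I(t)=\int_{-1/2}^{1/2}\vp(x)\big(T_{t\sigma^2(x)}f-f\big)(x)\,dx .
\]
Set $F(y)=\EE|y+\xi|^{1/4}$. It satisfies $|F''(y)|\le C(1+|y|)^{-7/4}$, and
$yF'(y)>0$ for $y\ne0$. Since $f-|\cdot|^{1/4}$ is smooth on $(-1,1)$, we have
$(T_sf)''(x)=s^{-7/8}F''(x/\sqrt s)+O(1)$ for $|x|\le\frac12$. Also,
$\int\vp\,(T_tf-f)=\int f\,(T_t\vp-\vp)=O(t)$. Therefore
\[
I(t)=\frac12\int_{-1/2}^{1/2}\vp(x)\int_t^{t\sigma^2(x)}
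s^{-7/8}F''(x/\sqrt s)\,ds\,dx+O(t).
\]
Substitute $x=\sqrt t\,y$ and $s=t(1+u|x|^{1/4})$ with $u\in[0,1]$. Dominated
convergence and an integration by parts give
\[
\lim_{t\to0}t^{-3/4}I(t)=\frac12\int_\RR|y|^{1/4}F''(y)\,dy
=-\frac18\int_\RR|y|^{-3/4}|F'(y)|\,dy<0 .
\]
Hence $\beta_k\sim\beta k^{-9/20}$ for some $\beta>0$.

Taking expectations in \eqref{eq:TD} gives
$\EE\theta_{k+1}=\EE\theta_k-\alpha H(\EE\theta_k-\theta^*)-\alpha\beta_k\EE\theta_k$.
For any $0<\alpha<1/H$, this implies $\EE\theta_k\to\theta^*$ and, by summation,
\[
H(\EE\bar\theta_k-\theta^*)=-\frac1k\sum_{i<k}\beta_i\,\EE\theta_i+O(1/k).
\]
The right-hand side is of exact order $k^{-9/20}$. By Jensen's inequality,
$\mathcal E_k$ is at least of order $k^{-9/10}$, so it is not $O(1/k)$.

\end{document}
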